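# How much covariance information can linear inequality constraints destroy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning a Gaussian process on inequalities changes what one sample path reveals about its covariance parameters. We take the finite-dimensional model of López-Lopera, Bachoc, Durrande and Roustant (2018), with $m$ knots and $q\ge m$ linear inequalities, and ask how much Fisher information can be lost. The inequalities are arbitrary, provided that their probability is at least $e^{-Km}$. First, when all knots are observed, the information is divided by at most a constant times $\lambda=\min\{m,\log(eq/m)\}$, and this loss can occur. Second, constrained maximum likelihood attains the corresponding error exponent. In particular, the minimax rate for the variance parameter is $\sqrt{\lambda/m}$. Third, we give two extensions to partially observed knots. The main tool is a sharp lower bound on the variance of a quadratic form over a polyhedron.

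## 1 Introduction

Gaussian process (GP) emulators often have to respect known inequalities, such as bounds or monotonicity. Maatouk and Bay (2017) enforce them everywhere by interpolating the process at finitely many knots. López-Lopera et al. (2018) allow any system of linear inequalities on the knot values, and estimate the covariance parameters by maximising the likelihood conditioned on that system.

The theory of this estimator covers less than the model does. López-Lopera et al. (2018) prove consistency, and Bachoc et al. (2019) prove asymptotic normality, for boundedness, monotonicity or convexity on a fixed domain. Both use the fact that the constraint is then one event of positive probability. A general system gains inequalities as the model grows, and its probability may decay exponentially. The conditioning can then erase information. For instance, a vector with law $\mathcal N(0,\sigma^2I_m)$, $\sigma\ge1$, conditioned to lie in the ball of radius $\sqrt m/2$, sticks to the sphere, and $\sigma$ cannot be estimated consistently. Since polyhedra approximate balls, it is natural to ask how much damage $q$ linear inequalities can do.

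Neighbouring results leave this question open. Daskalakis et al. (2018) estimate Gaussians under general truncation from many independent samples. They use the inequality of Carbery and Wright (2001), whose bound deteriorates with the mass of the truncation set and would be exponentially small here. Results for a single sample use a local structure: translation invariance for Gibbs fields (Comets and Gidas, 1992), or sparsity for discrete models with hard constraints (Bhattacharya and Ramanan, 2021; Galanis et al., 2024; Chauhan and Panageas, 2025).

The closest work is geometric. Rademacher and Vempala (2008) prove that $\operatorname{var}|X|^2\ge cm/\log m$ when $X$ is uniform on a polytope of $\mathbb R^m$ with volume at least one, polynomial radius and polynomially many facets. We borrow their recursive decomposition into cones. Estimating several parameters, however, involves indefinite quadratic forms, which can be almost constant along rays from a fixed centre. We therefore choose the apexes from a noisy copy of the sample, and show by volume duality that good apexes exist. The resulting bound covers indefinite forms and Gaussian weights. It has the right order for every $q$, with no logarithm when $q=O(m)$. We assume no sparsity, locality or symmetry of the inequalities.

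Section 2 sets out the model. Section 3 bounds the loss of information. Section 4 treats estimation and optimality, and Section 5 treats unobserved knots. Section 6 concludes. Supporting lemmas are proved in Appendix A.

## 2 Finite-dimensional Gaussian models with linear inequalities

### 2.1 Model and constrained likelihood

Let $\xi\in\mathbb R^m$ collect the values of a centred GP at $m$ knots. Its law is $\gamma_\theta=\mathcal N(0,\Gamma_\theta)$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^p$ with non-empty interior. The emulator is the interpolant $\sum_j\xi_j\phi_j$ in the hat basis. The constraint set is
$$\mathcal C=\{x\in\mathbb R^m:\ l\le\Lambda x\le u\},\qquad \Lambda\in\mathbb R^{q\times m}.\tag{1}$$
Infinite bounds are allowed, so we may assume $q\ge m$. Throughout,
$$\lambda=\min\{m,\ \log(eq/m)\}.$$

Write $P_\theta=\gamma_\theta(\cdot\mid\mathcal C)$. We observe $\Phi\xi$, where $\xi\sim P_{\theta^*}$ and $\Phi$ holds the values of the hat functions at the design points. The constrained maximum likelihood estimator (CMLE) $\widehat\theta$ maximises over $\Theta$ the density of the observations under $P_\theta$. Let $J_{\mathcal C}(\theta)$ be the Fisher information of this model, and $J(\theta)$ that of the unconstrained model. Until Section 5, $\Phi$ is invertible, as when the knots are the design points.

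### 2.2 Conditions on the covariance and the constraints

Fix $K\ge1$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The positive constants $c,C,m_0$ depend only on $K$ and $p$, and may change from line to line. We always assume $m\ge m_0$.

**Condition 2.1.** For some invertible matrix $W$, the map $Q_\theta=W^\top\Gamma_\theta^{-1}W$ is $C^2$ on $\Theta$. Its first and second derivatives in unit directions have operator norm at most $K$, and for all $\theta,\theta'\in\Theta$,
$$K^{-1}I\preceq Q_\theta\preceq KI,\qquad \|Q_\theta-Q_{\theta'}\|_F^2\ge \frac mK|\theta-\theta'|^2.$$

**Condition 2.2.** For some $\theta\in\Theta$, we have $\gamma_\theta(\mathcal C)\ge e^{-Km}$.

Condition 2.1 forces $\operatorname{diam}\Theta\le K^{3/2}$. Replacing $\xi$ by $W^{-1}\xi$ preserves the form (1), so we take $W=I$ in the proofs of Sections 3 and 4.

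**Example 1.** Let $\Gamma_\theta=\theta R_m$, with $\theta$ in a compact interval of $(0,\infty)$. Condition 2.1 holds with $W=R_m^{1/2}$, for any invertible correlation matrix $R_m$. The knots may fill a fixed domain.

**Example 2.** Place the knots on a growing cubic grid of fixed spacing in $\mathbb R^d$. Take a squared exponential or Matérn covariance, with the variance and the $d$ correlation lengths in a compact box of $(0,\infty)^{d+1}$. Condition 2.1 holds with $W=I$. Indeed, the spectral density on the lattice is positive and continuous, and the derivatives of the covariance in $\theta$ are uniformly summable. The Frobenius bound follows by keeping the diagonal and nearest-neighbour entries of $\Gamma_\theta-\Gamma_{\theta'}=\Gamma_\theta(Q_{\theta'}-Q_\theta)\Gamma_{\theta'}$.

**Example 3.** In Example 2, Condition 2.2 holds for some $K$ whenever $\mathcal C$ contains a cube of fixed side whose centre has norm $O(\sqrt m)$. This covers positivity, and monotonicity or convexity on disjoint groups of consecutive knots of bounded size. It also covers fixed symmetric bounds on values, slopes, all pairwise differences, or any family of averages. In the last two cases $q$ can be much larger than $m$.

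## 3 Fisher information with linear inequality constraints

### 3.1 Variance of quadratic forms

**Proposition 3.1.** *Let $X$ have a density $f$ proportional to $e^{-x^\top Qx/2}\mathbf 1_{\mathcal C}(x)$, with $\mathcal C$ as in (1) and $\|Q\|\le K$. Assume that $f\le e^{Km}$ and $\mathbb E|X|^2\le Km$. If $A$ is symmetric, $\|A\|\le K$ and $\|A\|_F^2\ge m/K$, then*
$$\operatorname{var}(X^\top AX)\ge c\,\frac m\lambda .$$

The case $Q=0$ gives uniform distributions. The proof conditions $X$ to lie on a segment. The position along this segment fluctuates by at least order $\sqrt k/m$, where $k\asymp m/\lambda$, while the quadratic form has slope of order $m$.

*Proof.* Let $B_s$ be the closed centred ball of radius $s\sqrt m$. Put
$$R=3\sqrt K,\qquad F(x)=\tfrac12x^\top Ax,\qquad D(x,v)=Ax\cdot(v-x).$$

*Step 1: nearby faces contain good apexes.* For a non-empty face $G$ of $\mathcal C$, including $\mathcal C$ itself, let
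$$S_G=\big\{x\in B_R:\ \operatorname{dist}(x,G)\le\varepsilon\sqrt m,\ \ |D(x,v)|\le\varepsilon m\ \text{ for all }v\in G\cap B_{R+1}\big\}.\tag{2}$$
Let $S$ be the union of the $S_G$ over the faces of codimension less than $m/\lambda$. If $\lambda=m$, there is one such face. Otherwise, since a face of codimension $i$ is determined by $i$ bounding hyperplanes, their number is at most
$$\sum_{i\le m/\lambda}\binom{2q}{i}\le\Big(\frac{2e\lambda q}m\Big)^{m/\lambda}\le e^{2m}.$$
By Lemma A.1 and the bound on $f$, we can fix $\varepsilon=\varepsilon(K)\in(0,1)$ such that $P(X\in S)\le1/9$. Set
$$\tau=\frac{\varepsilon}{48K(R+1)},\qquad \eta=\frac{\tau}{4(R+1)},\qquad k=\Big\lceil\frac{\eta m}{4\lambda}\Big\rceil .$$
For $x,x',w,w',v\in B_{R+1}$ with $|x-x'|,|w-w'|\le4\tau\sqrt m$, we have
$$|Ax\cdot(v-w)-Ax'\cdot(v-w')|\le12K(R+1)\tau m=\varepsilon m/4.\tag{3}$$

Let $U$ be uniform on $[-1,1]^m$ and $N$ be standard Gaussian, with $X,U,N$ independent. Put $Z=X+\tau N$ and
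$$\Omega=\big\{X\in B_R,\ \ X\notin S,\ \ |N|\le2\sqrt m,\ \ \#\{i:|U_i|\ge1-\eta\}>k\big\}.$$
For $m\ge m_0$, each of the four requirements fails with probability at most $1/9$. Hence $P(\Omega)\ge5/9$.

We now condition on $Z=z$, as in Gaussian localisation (Eldan, 2013). The pair $(X,U)$ then has density proportional to $e^{-V(x)}$ on $\Pi_0=\mathcal C\times[-1,1]^m$, where
$$V(x)=\tfrac12x^\top Qx+\frac{|x-z|^2}{2\tau^2}.$$

*Step 2: decomposition into cones.* For each face $G$ of $\mathcal C$, let $v_G$ maximise $|D(z,\cdot)|$ on $G\cap B_{R+1}$. If this set is empty, take any point of $G$. A face of $\Pi_0$ has the form $G\times H$, with $H$ a face of the cube. Define its apex to be $(v_G,\text{centre of }H)$.

Start from $w_0=(X,U)$. For $i=1,\dots,k$, let $\pi_i=(v_i,h_i)$ be the apex of $\Pi_{i-1}$. Follow the ray from $\pi_i$ through $w_{i-1}$ until it leaves $\Pi_{i-1}$. Call the exit point $w_i$, and let $\Pi_i=G_i\times H_i$ be the facet of $\Pi_{i-1}$ containing it. Almost surely, this facet is unique. Almost surely, the ray does leave, because the cube factor is bounded and has positive dimension. We obtain a convex combination
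$$(X,U)=\sum_{i=1}^k\mu_i\pi_i+\mu_0w_k.\tag{4}$$

Write $w_{i-1}=\pi_i+t_i(w_i-\pi_i)$. On the set of points that share a flag $(\Pi_1,\dots,\Pi_k)$, Lebesgue measure is a constant times
$$\prod_{i=1}^kt_i^{2m-i}\,dt\,dw_k=\mu_0^{2m-k}\,d\mu_1\cdots d\mu_k\,dw_k .$$
Here we used $\mu_i=(1-t_i)t_1\cdots t_{i-1}$ and $\mu_0=t_1\cdots t_k$. The weights range over the whole open simplex, and $w_k$ over the relative interior of $\Pi_k$.

Split the indices $1,\dots,k$ according to whether $D(z,v_i)\ge0$. Let $L$ be a largest class, chosen as a function of the flag, and let $j=|L|\ge k/2$. Define $T$, $a$ and $b$ by
$$T=\sum_{i\in L}\mu_i,\qquad a=\frac1T\sum_{i\in L}\mu_iv_i,\qquad X=Ta+(1-T)b.$$
Condition further on the flag, on $w_k$, on the ratios $\mu_i/T$ for $i\in L$, and on the ratios $\mu_i/(1-T)$ for $i\notin L$. This fixes $a$, $b$ and $j$. By the usual change of variables for Dirichlet integrals, $T$ has density
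$$g(t)\propto t^{j-1}(1-t)^{2m-j}e^{-V(x_t)},\qquad x_t=b+t(a-b),\quad 0<t<1.\tag{5}$$

*Step 3: the segment on the event $\Omega$.* Suppose that $\Omega$ holds. At most $k$ coordinates are frozen in $H_k$. So some coordinate of $U$ with modulus at least $1-\eta$ is free in $H_k$. That coordinate vanishes in every $h_i$, and (4) gives $\mu_0\ge1-\eta$. In particular, $T\le\eta$.

For $M\subset\{1,\dots,k\}$, define $x^M$ by $X=\sum_{i\in M}\mu_iv_i+(1-\sum_{i\in M}\mu_i)x^M$. If $v_i\in B_{R+1}$ for all $i\in M$, then
$$|x^M-X|\le\frac{\eta}{1-\eta}(2R+1)\sqrt m\le\tau\sqrt m.\tag{6}$$

We show by induction on $i$ that $v_i\in B_{R+1}$ and $|D(z,v_i)|\ge3\varepsilon m/4$. For $M=\{1,\dots,i-1\}$, the point $x^M$ is the first component of $w_{i-1}$. Thus $\operatorname{dist}(X,G_{i-1})\le\varepsilon\sqrt m$ by (6). The codimension of $G_{i-1}$ is at most $k-1<m/\lambda$, and $X\in B_R\setminus S$. Hence some $v\in G_{i-1}\cap B_{R+1}$ has $|D(X,v)|>\varepsilon m$. Inequality (3) and the definition of $v_i$ complete the induction.

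The function $D(z,\cdot)$ is affine, and it has the same sign at all $v_i$ with $i\in L$. Also $b=x^L$. Therefore, on $\Omega$,
$$a,b,z\in B_{R+1},\qquad |b-z|\le3\tau\sqrt m,\qquad |D(z,a)|\ge3\varepsilon m/4.\tag{7}$$

*Step 4: anti-concentration.* Property (7) involves only the variables on which we have conditioned. Fix values that satisfy it. For $0\le t\le\eta$ we have $|x_t-z|\le4\tau\sqrt m$. By (3), the derivative $\frac d{dt}F(x_t)=Ax_t\cdot(a-b)$ has constant sign and modulus at least $\varepsilon m/2$ on $[0,\eta]$. For any interval $E$, the set $\{t\in[0,\eta]:F(x_t)\in E\}$ thus has length at most $2|E|/(\varepsilon m)$.

The first two derivatives of $(2m-j)\log(1-t)-V(x_t)$ are bounded by $Cm$ on $[0,1/2]$. So Lemma A.2, applied to (5), gives $g\le Cm/\sqrt k$ on $(0,\eta]$. Since $\Omega$ implies both (7) and $T\le\eta$, integrating over the conditioning variables yields
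$$P\big(\Omega\cap\{F(X)\in E\}\big)\le C|E|/\sqrt k .$$
Centre $E$ at $\mathbb EF(X)$ and give it length $\sqrt k/(3C)$. Then $P(F(X)\notin E)\ge2/9$. Hence $\operatorname{var}F(X)\ge ck\ge c\,m/\lambda$. ∎

### 3.2 Loss of information

For a positive definite matrix $Q$, let
$$\psi(Q)=\log\int_{\mathcal C}e^{-x^\top Qx/2}dx .$$
Write $\mathbb E_Q$ and $\operatorname{var}_Q$ for moments under the density $e^{-x^\top Qx/2-\psi(Q)}\mathbf 1_{\mathcal C}$. The second derivative of $\psi$ at $Q$ in the direction $A$ is $\frac14\operatorname{var}_Q(\xi^\top A\xi)$.

**Proposition 3.2.** *Under Conditions 2.1 and 2.2, for every $\theta\in\Theta$,*
$$J_{\mathcal C}(\theta)\succeq\frac c\lambda\,J(\theta).$$
*Moreover, for $\theta,\theta'\in\Theta$ and every $Q$ on the segment $[Q_\theta,Q_{\theta'}]$,*
$$\operatorname{var}_Q\big(\xi^\top(Q_\theta-Q_{\theta'})\xi\big)\ge c\,\frac m\lambda\,|\theta-\theta'|^2.\tag{8}$$

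*Proof.* By Lemma A.3, these distributions satisfy the assumptions of Proposition 3.1 with a larger constant. Taking $A=(Q_\theta-Q_{\theta'})/|\theta-\theta'|$ gives (8).

For a unit vector $v$, take $A=\partial_vQ_\theta$. Condition 2.1 gives $\|A\|_F^2\ge m/K$ in the interior of $\Theta$, and hence everywhere by continuity. So $v^\top J_{\mathcal C}v=\frac14\operatorname{var}_{Q_\theta}(\xi^\top A\xi)\ge cm/\lambda$. Finally, $v^\top Jv=\frac12\operatorname{tr}[(Q_\theta^{-1}A)^2]\le K^4m/2$. ∎

## 4 Covariance parameter estimation with linear inequality constraints

### 4.1 Constrained maximum likelihood

**Proposition 4.1.** *Under Conditions 2.1 and 2.2, for all $\theta^*\in\Theta$ and $t>0$,*
$$P_{\theta^*}\big(|\widehat\theta-\theta^*|\ge t\big)\le C\lambda^{p/2}\exp\big(-c\,mt^2/\lambda\big).$$
*In Example 1, the prefactor $C\lambda^{p/2}$ can be replaced by $2$.*

*Proof.* By (8), the Hellinger affinity between $P_\theta$ and $P_{\theta^*}$ satisfies
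$$\int\sqrt{dP_\theta\,dP_{\theta^*}}=\exp\Big\{\psi\Big(\frac{Q_\theta+Q_{\theta^*}}2\Big)-\frac{\psi(Q_\theta)+\psi(Q_{\theta^*})}2\Big\}\le e^{-cm|\theta-\theta^*|^2/\lambda}.$$
Lemma A.4 gives the first claim.

In Example 1, the log-likelihood is concave in $1/\theta$. So $\widehat\theta\ge\theta^*+t$ implies that the likelihood at $\theta^*+t$ is at least the likelihood at $\theta^*$. By Markov's inequality, this has probability at most the affinity. The other tail is treated in the same way. ∎

In particular, the CMLE is $\sqrt m$-consistent, uniformly over all systems of $O(m)$ inequalities that satisfy Condition 2.2. The unconstrained estimator has no such property. If $\Gamma_\theta=\theta I$, $\Theta=[1,2]$ and $\mathcal C=[-1,1]^m$, it always equals $1$.

### 4.2 Optimality

**Proposition 4.2.** *There are universal constants $K_0$ and $C$ with the following property. Take Example 1 with $\Theta=[1,2]$. For every $q\ge m$, some system of $q$ inequalities satisfies Condition 2.2 with $K=K_0$, and has $J_{\mathcal C}(\theta)\le CJ(\theta)/\lambda$ on $\Theta$. For this system, every estimator $\widetilde\theta$ satisfies*
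$$\sup_{\theta\in\Theta}P_\theta\big(|\widetilde\theta-\theta|\ge t\big)\ge\tfrac14\exp\big(-Cmt^2/\lambda\big),\qquad 0<t\le\tfrac12.$$

*Proof.* We may assume $R_m=I$. Let $r=\lfloor(\lambda-1)/2\rfloor$, and let $r_0$ be as in Lemma A.5. If $r<r_0$, then $\lambda$ is bounded and we take $\mathcal C=\mathbb R^m$.

Otherwise, split the coordinates into blocks with sizes between $r$ and $2r$. Let $\mathcal C$ be the product of the polyhedra given by Lemma A.5. It uses at most $me^{2r}\le q$ inequalities, and its probability is at least $e^{-K_0m}$. The blocks are independent under $P_\theta$.

In both cases, $\operatorname{var}|\xi|^2\le Cm/\lambda$ for every $\theta\in\Theta$. The first claim follows, since $J_{\mathcal C}=\operatorname{var}|\xi|^2/(4\theta^4)$ and $J=m/(2\theta^2)$. Taylor's formula for $\psi$ gives $\mathrm{KL}(P_1\|P_{1+2t})\le Cmt^2/\lambda$. To conclude, apply the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Chapter 2) to $E=\{\widetilde\theta\ge1+t\}$. ∎

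Hence, for large fixed $K$, the minimax rate for the variance under the least favourable system is $\sqrt{\lambda/m}$, and the CMLE attains it. The variance can be estimated consistently, uniformly over these systems, if and only if $\log q=o(m)$.

Condition 2.2 cannot be dropped, even for $q=m+1$. Take $(\Gamma_\theta)_{ij}=\sigma^2\rho^{|i-j|}$, with $\theta=(\sigma^2,\rho)$ in a compact box of $(0,\infty)\times(0,1)$. Impose $-1\le\xi_1\le\dots\le\xi_m\le1$. On this set, uniformly in $m$,
$$\xi^\top\Gamma_\theta^{-1}\xi=\frac{(1-\rho)^2|\xi|^2+\rho\sum_j(\xi_{j+1}-\xi_j)^2+\rho(1-\rho)(\xi_1^2+\xi_m^2)}{\sigma^2(1-\rho^2)}=\frac{1-\rho}{\sigma^2(1+\rho)}|\xi|^2+O(1).$$
Two parameters with the same coefficient of $|\xi|^2$ have a likelihood ratio bounded above and below. No estimator is consistent at both.

## 5 Extension to partially observed knots

### 5.1 Random designs

**Proposition 5.1.** *Assume Condition 2.1 with $W=I$, Condition 2.2, and $\mathcal C\subset[-K,K]^m$. Suppose that each knot is observed with probability $\alpha\ge1/K$, independently of the other knots and of $\xi$. Then the CMLE computed from the observed knots satisfies*
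$$P\big(|\widehat\theta-\theta^*|\ge t\big)\le C\lambda^{p}\exp\big(-c\,mt^2/\lambda^2\big),$$
*where the probability is over both $\xi$ and the design.*

*Proof.* Fix $\theta\ne\theta^*$, and put $\delta=|\theta-\theta^*|$, $A=(Q_\theta-Q_{\theta^*})/\delta$ and $F=\xi^\top A\xi/2$. Integrating (8) along the segment gives $\mathbb E_{\theta^*}F-\mathbb E_\theta F\ge4s$, with $s=cm\delta/\lambda\le Cm$.

Let $o_i$ be the indicator that knot $i$ is observed. Consider the observable statistic
$$\widehat F=\frac1{2\alpha^2}\sum_{i\ne j}A_{ij}\xi_i\xi_jo_io_j+\frac1{2\alpha}\sum_iA_{ii}\xi_i^2o_i .$$
The variables $\zeta_i=o_i/\alpha-1$ are independent, centred and bounded by $K$, and
$$\widehat F-F=\frac12\sum_{i\ne j}A_{ij}\xi_i\xi_j\zeta_i\zeta_j+\sum_i\Big(\xi_i(A\xi)_i-\tfrac12A_{ii}\xi_i^2\Big)\zeta_i .$$
Given $\xi$, the quadratic part is $\zeta^\top M\zeta$, where $M$ has zero diagonal and $\|M\|\le C$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), its modulus exceeds $s/2$ with probability at most $2\exp(-c\min\{s^2/\|M\|_F^2,\,s/\|M\|\})\le2e^{-cs^2/m}$. The coefficients of the linear part have Euclidean norm at most $C\sqrt m$, so Hoeffding's inequality gives the same bound for that part. By (9) in Lemma A.3, we also have $P(|F-\mathbb EF|\ge s)\le2e^{-cs^2/m}$ under either parameter.

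Comparing $\widehat F$ with the midpoint of the two means therefore tests $\theta^*$ against $\theta$, with both error probabilities at most $6e^{-cs^2/m}$. By the Cauchy–Schwarz inequality, the affinity between the two laws of the data is at most the sum of the square roots of these errors. Lemma A.4 now applies with $\kappa=cm/\lambda^2$. ∎

For $q=O(m)$, the rate is again $m^{-1/2}$.

### 5.2 Homogeneous inequalities

Positivity, monotonicity and convexity define cones. For cones and the variance parameter, neither the design nor Condition 2.2 matters.

**Proposition 5.2.** *Let $\Gamma=\sigma^2R_m$, let $\mathcal C$ be a convex cone with non-empty interior, and let $\Phi\in\mathbb R^{n\times m}$ have rank $n$. Then $J_{\mathcal C}\ge J/2$.*

*Proof.* The observation $y=\Phi\xi$ has density $\sigma^{-n}f(y/\sigma)$, where $f$ is log-concave as a marginal of a log-concave density. Put $s=1/\sigma=e^\beta$ and $w(s)=-\log f(sy)$. The function $w$ is convex. The log-likelihood $\ell(\beta)=n\beta-w(e^\beta)$ therefore satisfies
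$$-\ell''=sw'(s)+s^2w''(s)\ge sw'(s)=n-\ell' .$$
The model is a marginal of a regular exponential family, so $\ell$ is smooth, $\mathbb E\ell'=0$, and the information on $\beta$ is $-\mathbb E\ell''\ge n$. Without constraints it equals $2n$. ∎

## 6 Conclusions

For fully observed knots, $q$ linear inequalities of probability at least $e^{-Km}$ divide the covariance information by at most a factor of order $\min\{m,\log(eq/m)\}$. This order is attained. The constrained likelihood achieves the best possible error exponent up to a constant, so its use with general systems of inequalities does not require their probability to stay bounded below.

Several points remain open. For general covariance families, the prefactor in Proposition 4.1 costs a factor $\sqrt{\log(1+\lambda)}$ in the rate, and we do not know whether it is needed. We have not proved that the exponent in Proposition 5.1 is optimal for unbounded $\lambda$. Deterministic designs with unobserved knots are covered only by Proposition 5.2. Finally, our results concern the exact CMLE in a well-specified finite-dimensional model, and do not address the numerical evaluation of $\gamma_\theta(\mathcal C)$.

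## Appendix A. Information bounds: supporting lemmas

**Lemma A.1.** *Let $A$ be as in Proposition 3.1, and let $0<\varepsilon\le(2K)^{-1/2}$. For every non-empty closed set $G$, the set (2) satisfies $\operatorname{vol}(S_G)\le(C\varepsilon^{c})^m$, with $c,C$ independent of $\varepsilon$.*

*Proof.* Let $x,x'\in S_G$. Some $v\in G\cap B_{R+1}$ lies within $\varepsilon\sqrt m$ of $x'$, so $|Ax\cdot(x'-x)|\le(1+KR)\varepsilon m$. Let $M\subset B_{2R}$ be the convex hull of $S_G-S_G$. Taking differences in each argument gives
$$|w^\top Aw'|\le4(1+KR)\varepsilon m\qquad\text{for all }w,w'\in M.$$
The set $M$ is symmetric and contains a translate of $S_G$. We may assume that it has positive volume.

Put $\varepsilon_0=(2K)^{-1/2}$. The norm bounds on $A$ imply that the number $\nu$ of its eigenvalues with modulus at least $\varepsilon_0$ satisfies $\nu\ge m/(2K^3)$. Form $A'$ by replacing with $\varepsilon$ every eigenvalue of modulus less than $\varepsilon$. Then $\|A-A'\|\le2\varepsilon$ and $|\det A'|\ge\varepsilon_0^\nu\varepsilon^{m-\nu}$. Also $|w^\top A'w'|\le C\varepsilon m$ on $M\times M$. This means that $A'M\subset C\varepsilon m\,M^\circ$, where $M^\circ$ is the polar body.

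The Blaschke–Santaló inequality (see Schneider, 2014) bounds $\operatorname{vol}(M)\operatorname{vol}(M^\circ)$ by the squared volume of the unit ball, which is at most $(2\pi e/m)^m$. Hence
$$\operatorname{vol}(M)^2\le\frac{(C\varepsilon m)^m(2\pi e/m)^m}{|\det A'|}\le C^m(\varepsilon/\varepsilon_0)^{m/(2K^3)}.\qquad∎$$

**Lemma A.2.** *Let $1\le j\le m$ and $L\ge4$. Let $g(t)=t^{j-1}e^{h(t)}$ be a probability density on $(0,1)$, with $|h'|,|h''|\le Lm$ on $(0,1/2]$. Then $g\le e^2Lm/\sqrt j$ on $(0,1/4]$.*

*Proof.* Put $t_1=j/(Lm)\le1/4$ and $\delta=\sqrt j/(2Lm)\le t_1/2$. For $0<s\le1$,
$$g(st_1)\le s^{j-1}e^{j(1-s)}g(t_1)\le e\,g(t_1),$$
because $se^{1-s}\le1$. It remains to bound $g(t)$ by $e/(2\delta)$ for $t\in[t_1,1/4]$.

On $[t-\delta,t+\delta]$ we have $|(\log g)''|\le4j/t_1^2+Lm\le2/\delta^2$. For $0\le s\le\delta$, this gives
$$g(t+s)+g(t-s)\ge2\sqrt{g(t+s)g(t-s)}\ge2g(t)/e.$$
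Integrating over $s$ yields $1\ge2\delta g(t)/e$. ∎

**Lemma A.3.** *Assume Conditions 2.1 and 2.2, with $W=I$. If $(2K)^{-1}I\preceq Q\preceq2KI$ and $A$ is symmetric, then*
$$\psi(Q)\ge-Cm,\qquad \mathbb E_Q|\xi|^2\le Cm,\qquad \operatorname{var}_Q(\xi^\top A\xi)\le Cm\|A\|^2.$$
*If moreover $\|A\|\le K$ and $F=\xi^\top A\xi/2$, then for $\theta\in\Theta$ and $|s|\le1/(2K^2)$,*
$$\mathbb E_\theta\,e^{s(F-\mathbb E_\theta F)}\le e^{Cms^2}.\tag{9}$$

*Proof.* Take $\theta$ from Condition 2.2. For $C$ large, $\gamma_\theta(B_C^c)\le e^{-Km}/2$. The density of $\gamma_\theta$ is at most $K^{m/2}$, so $\operatorname{vol}(\mathcal C\cap B_C)\ge\frac12e^{-Km}K^{-m/2}$. This gives $\psi(Q)\ge-Cm$.

The density under $Q$ is thus at most $e^{Cm-|x|^2/(4K)}$. Hence $\mathbb E_Qe^{|\xi|^2/(8K)}\le e^{Cm}$, and Jensen's inequality bounds the second moment.

Since $\mathcal C$ is convex, the inequality of Brascamp and Lieb (1976) gives $\operatorname{var}_Q(h)\le\mathbb E_Q[\nabla h^\top Q^{-1}\nabla h]$ for smooth $h$. The variance bound follows. Finally, the second derivative in $s$ of $\log\mathbb E_\theta e^{sF}$ is $\operatorname{var}_{Q_\theta-sA}(F)\le Cm$, which proves (9). ∎

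The next lemma follows the classical scheme of Ibragimov and Has'minskii (1981).

**Lemma A.4.** *Assume Conditions 2.1 and 2.2, with $W=I$. Let the data be a function of $\xi$ and of an independent variable whose law does not depend on $\theta$. Let $f_\theta$ be their density. Suppose that, for some $0<\kappa\le m$ and all $\theta\in\Theta$,*
$$\int\sqrt{f_\theta f_{\theta^*}}\le Ce^{-\kappa|\theta-\theta^*|^2}.$$
*Then $P(|\widehat\theta-\theta^*|\ge t)\le C(m/\kappa)^{p/2}e^{-\kappa t^2/4}$.*

*Proof.* Take a maximal $m^{-1/2}$-separated subset $\{\theta_i\}$ of $\{\theta\in\Theta:|\theta-\theta^*|\ge t\}$. Let $M_i$ be the supremum of $f_\theta/f_{\theta_i}$ over $\theta\in\Theta$ with $|\theta-\theta_i|\le m^{-1/2}$.

We first show that $\mathbb E_{\theta_i}M_i^{3/2}\le C$. The likelihood ratio of the data is a conditional expectation of the likelihood ratio of $\xi$. By Jensen's inequality, it suffices to treat the case where $\xi$ is observed. The log-likelihood ratio then has non-positive mean under $\theta_i$, so it is at most its centred version. Taylor's formula for $Q_\theta$ gives
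$$\log M_i\le m^{-1/2}\sum_{a=1}^p|F_a-\mathbb E_{\theta_i}F_a|+C\big(1+|\xi|^2/m\big),\qquad F_a=\tfrac12\xi^\top(\partial_aQ_{\theta_i})\xi .$$
The moment bound follows from Hölder's inequality and Lemma A.3, for $m\ge m_0$.

Let $Z_i=f_{\theta_i}/f_{\theta^*}$. If $|\widehat\theta-\theta^*|\ge t$, then $Z_iM_i\ge1$ for some $i$. By the Markov and Cauchy–Schwarz inequalities,
$$P(Z_iM_i\ge1)\le\mathbb E_{\theta^*}(Z_iM_i)^{3/4}\le\big(\mathbb E_{\theta^*}Z_i^{1/2}\big)^{1/2}\big(\mathbb E_{\theta_i}M_i^{3/2}\big)^{1/2}\le Ce^{-\kappa|\theta_i-\theta^*|^2/2}.$$
The separation of the $\theta_i$ gives $\sum_ie^{-\kappa|\theta_i-\theta^*|^2/4}\le C(m/\kappa)^{p/2}$. Summing over $i$ proves the lemma. ∎

The last construction uses random half-spaces, in the manner of Nazarov (2003).

**Lemma A.5.** *There are universal constants $r_0$ and $C$ such that, for every $r\ge r_0$, some intersection $\Pi\subset\mathbb R^r$ of at most $e^r$ half-spaces has the following property. If $X\sim\mathcal N(0,\theta I_r)$ with $\theta\in[1,2]$, then*
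$$P(X\in\Pi)\ge e^{-Cr},\qquad \operatorname{var}\big(|X|^2\,\big|\,X\in\Pi\big)\le C.$$

*Proof.* Let $\Psi$ be the standard normal tail function, and let $N=\lceil1/\Psi(\sqrt r)\rceil$. For $r$ large, $N\le e^r$. With independent standard Gaussian vectors $g_1,\dots,g_N$, set
$$\Pi=\{x:\ g_i\cdot x\le r/2\ \text{ for all }i\},\qquad s(x)=|x|^2-r/4,\qquad B=\{s\le0\}.$$
A fixed point $x$ belongs to $\Pi$ with probability $\big(1-\Psi(r/(2|x|))\big)^N$. On $B$ this is at least $1/3$, for $r$ large. If $0\le s\le r/4$, then $r^2/(4|x|^2)\le r-2s$. Since $\Psi(t)e^{t^2/2}$ is decreasing, the probability is at most $\exp(-e^{\min\{s,r/4\}})$ for all $s\ge0$.

Define
$$I_1=\frac{\operatorname{vol}(\Pi\cap B)}{\operatorname{vol}B},\qquad I_2=\frac1{\operatorname{vol}B}\int_\Pi s^2\max\{e^{-s/2},e^{-s/4}\}\,dx .$$
As $0\le I_1\le1$ and $\mathbb EI_1\ge1/3$, we have $P(I_1\ge1/6)\ge1/5$.

The image of $dx/\operatorname{vol}B$ under $s$ has density $2(1+4s/r)^{r/2-1}$ on $(-r/4,\infty)$. For $r\ge8$, this density is at most $2e^{3s/2}$ when $s\le0$. When $s\ge0$, it is at most $2\min\{e^{2s},4^re^{s/8}\}$. Hence
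$$\mathbb EI_2\le\int_{-\infty}^02s^2e^{s}ds+\int_0^\infty2s^2e^{2s-e^s}ds+4^re^{-e^{r/4}}\int_0^\infty2s^2e^{-s/8}ds\le C.$$
By Markov's inequality, some realisation has both $I_1\ge1/6$ and $I_2\le C$. Fix such a realisation.

The conditional density of $X$ on $\Pi$ is proportional to $e^{-s/(2\theta)}$. This function is at least $1$ on $B$, and at most $\max\{e^{-s/2},e^{-s/4}\}$ everywhere. Thus $\mathbb E[s(X)^2\mid X\in\Pi]\le I_2/I_1\le C$. Finally, $B$ contains $[-1/2,1/2]^r$, so $P(X\in\Pi)\ge\frac16(4\pi)^{-r/2}e^{-r/8}$. ∎

## References

Bachoc, F., Lagnoux, A. and López-Lopera, A. F. (2019). Maximum likelihood estimation for Gaussian processes under inequality constraints. *Electronic Journal of Statistics*, 13.

Bhattacharya, B. B. and Ramanan, K. (2021). Parameter estimation for undirected graphical models with hard constraints. *IEEE Transactions on Information Theory*, 67.

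Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8.

Chauhan, R. and Panageas, I. (2025). Learning the inverse temperature of Ising models under hard constraints using one sample. arXiv:2509.20993.

Comets, F. and Gidas, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Annals of Applied Probability*, 2.

Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. *Proceedings of FOCS*.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23.

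Galanis, A., Kalavasis, A. and Kandiros, A. V. (2024). Learning hard-constrained models with one sample. *Proceedings of SODA*.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

López-Lopera, A. F., Bachoc, F., Durrande, N. and Roustant, O. (2018). Finite-dimensional Gaussian approximation with linear inequality constraints. *SIAM/ASA Journal on Uncertainty Quantification*, 6. arXiv:1710.07453.

Maatouk, H. and Bay, X. (2017). Gaussian process emulators for computer experiments with inequality constraints. *Mathematical Geosciences*, 49.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807.

Rademacher, L. and Vempala, S. (2008). Dispersion of mass and the complexity of randomized geometric algorithms. *Advances in Mathematics*, 219. arXiv:cs/0608054.

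Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
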